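# Almost-Everywhere Root-$n$ Inference in Debiased Machine Learning and the Dimension of the Exceptional Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Debiased machine learning (DML) is usually justified by a product of two nuisance rates. When both nuisances are rough enough, no estimator is uniformly root-$n$ consistent. We ask how many regression functions are responsible for this failure. We consider linear functionals with a bounded moment operator, under bounded conditional variance. The Riesz representer is assumed to have a known bound and to lie in the closed span of a bounded, possibly ill-conditioned dictionary. We add one calibration pass to cross-validated ridge DML. Take any family of regressions with uncorrelated dictionary coefficients of at most polynomial growth and a positive approximation exponent, however small. The estimator is asymptotically normal, with the efficient variance, at almost every member of the family. It does not depend on the family, and it needs no convergence rate for the Riesz representer. In particular, for covariates with a bounded density on the $d$-torus and any function $f$ of Sobolev smoothness $s>0$, inference is valid at almost every translate of $f$. For $s<d/2$, the exceptional translates have Hausdorff dimension at most $d-2s$. For the functional underlying the expected conditional covariance, we prove that no estimator can guarantee a smaller dimension.

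KEYWORDS: Debiased machine learning, product-rate condition, ridge regularization, cross-validation, multiaccuracy, Hausdorff dimension.

## 1 Introduction

Debiased machine learning estimates a linear functional of a regression function $\gamma_0$ with the help of the functional's Riesz representer $\alpha_0$ (Chernozhukov et al., 2018, 2022). The bias that remains is the inner product of the two estimation errors. The standard analysis bounds it by the product of their norms and requires that product to be $o_p(n^{-1/2})$.

Cheng (2026) studies when cross-validated ridge estimators on a shared dictionary meet this requirement. The answer is a feasibility frontier in the plane of approximation exponents $(\kappa_\alpha,\kappa_\gamma)$. Other estimators and tuning rules reach further (Newey and Robins, 2018; Hirshberg and Wager, 2021; McGrath and Mukherjee, 2022; Bradic et al., 2025; Gu et al., 2026; Hu and Simchi-Levi, 2026), but all face a common limit. For the average treatment effect with $d$ covariates, uniform root-$n$ estimation is impossible if the Hölder orders of the nuisances add up to less than $d/2$ (Robins et al., 2009; see also Robins and Ritov, 1997). With twenty covariates and an unrestricted propensity score, the regression needs ten derivatives.

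These lower bounds show that difficult problems exist below the frontier. They do not say how common such problems are. We therefore ask: (i) can one estimator give valid inference for almost all regression functions, at every positive approximation exponent, and (ii) how small can the set of exceptions be made?

Our first contribution answers (i) affirmatively, under the boundedness and span conditions of Section 2. Fix the distribution of the regressors. Let $\gamma_0$ range over a family whose dictionary coefficients are uncorrelated, grow at most polynomially, and give a positive approximation exponent. Theorem 4.1 shows that, for almost every member of the family, our estimator has the efficient influence function and the usual confidence interval is valid. The sizes of the coefficients are unknown and may follow any pattern. The sieve dimension and ridge penalty may be selected from our candidate set by any rule, including cross-validation followed by refitting.

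Very little variation within the family is needed. Take any function $f$ of Sobolev smoothness $s>0$ on the $d$-torus, and let $\gamma_0=f(\cdot+u)$. If the covariates have a bounded density, inference is valid for almost every $u$. For the average treatment effect, this holds in every dimension and for every measurable propensity score that obeys a known overlap bound.

Our second contribution answers (ii) for these translates. When $s<d/2$, the exceptional values of $u$ have Hausdorff dimension at most $d-2s$ (Theorem 5.1). For the functional used in the simulations of Cheng (2026), no estimator can guarantee a smaller dimension (Theorem 5.2). Since $\kappa_\gamma=s/d$, the optimal dimension is $d(1-2\kappa_\gamma)$. It reaches zero at $\kappa_\gamma=1/2$, the known worst-case threshold for an unrestricted representer.

The argument is short. For a linear regression learner, the DML bias is a sum with one term per dictionary element. Each term pairs the error in $\hat\alpha$ with the residual that the learner leaves when fitting that element. These residuals can be computed without outcomes. We adjust $\hat\alpha$ so that its error is nearly orthogonal to each of them. In the worst case the terms still add in absolute value, but uncorrelated coefficients make them add in squares.

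An almost-everywhere theorem does not certify a particular application. The exceptional set depends on $\alpha_0$, and a rough confounder that drives both treatment and outcome can place a problem inside it. Linero (2021) explains why independently drawn nuisances tend to be nearly orthogonal, and why a prior built on this can understate confounding.

The closest earlier results are Bayesian. Ritov et al. (2014) show that, if a uniformly root-$n$ consistent estimator exists, the posterior attains that rate with prior probability one. They also observe that rough nuisances cancel on average under independent priors. Kallus (2020) gives a Bayesian efficiency interpretation of kernel balancing weights. In these results the estimator is built from the law of the regression function, or from its covariance. For translates, that would require knowing $f$, or its power spectrum. Our estimator uses neither. We know of no earlier result on the dimension of the exceptional set in this problem. The viewpoint comes from analysis, where random coefficients overcome worst-case regularity thresholds (Burq and Tzvetkov, 2008) and dimension is used to measure divergence sets (Beurling, 1940; Barceló et al., 2011).

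Section 2 states the assumptions, and Section 3 constructs the first steps. Section 4 gives the inference result, Section 5 measures the exceptional set, and Section 6 concludes. Proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_X)$, and $|\cdot|$ for Euclidean norm or cardinality. Clipping is denoted by $[x]_A=\max\{-A,\min\{x,A\}\}$. The torus is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $H^s$ consists of the functions whose Fourier coefficients satisfy $\sum_k(1+|k|)^{2s}|\hat f_k|^2<\infty$. The symbol $\lesssim$ hides a constant that does not depend on the sample size. In Sections 3 and 4 that constant depends only on the constants in Assumptions 2.1–2.3. Sample sizes are taken to be sufficiently large.

## 2 Setup

### 2.1 The Functional and the Dictionary

We observe $n$ independent copies of $W=(Y,V)$, where $V$ contains the regressors $X$. We call the law of $V$ the *design*. The target is
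$$\theta_0=\mathbb E[m(V,\gamma_0)],\qquad \gamma_0(x)=\mathbb E[Y\mid X=x].$$

**Assumption 2.1** (Moment function). *(i) The map $\gamma\mapsto m(v,\gamma)$ is linear, and $\mathbb E[m(V,\gamma)^2]\le C_m\|\gamma\|^2$. (ii) $|m(v,\gamma)|\le C_\infty\sup_x|\gamma(x)|$. (iii) The Riesz representer, defined by $\mathbb E[m(V,\gamma)]=\langle\alpha_0,\gamma\rangle$, satisfies $|\alpha_0|\le A$. The constants $C_\infty$ and $A$ are known.*

**Assumption 2.2** (Dictionary). *The known functions $b_1,b_2,\ldots$ satisfy (i) $\sum_jb_j(x)^2\le B$ for all $x$, and (ii) $\alpha_0$ lies in their closed span.*

Assumptions 2.1(ii) and 2.2(i) correspond to Assumptions 5.4 and 5.2 of Cheng (2026). We impose no spectral or source condition, and the Gram matrix may be singular.

**Example 2.1** (Average treatment effect). Let $V=X=(D,Z)$ with $D$ binary, and $m(V,\gamma)=\gamma(1,Z)-\gamma(0,Z)$. Assumption 2.1 holds if the propensity score lies in $[1/A,1-1/A]$.

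**Example 2.2** (Conditional covariance). Let $V=(D,Z)$ with $|D|\le1$, $X=Z$, and $m(V,\gamma)=D\gamma(Z)$. Then $\alpha_0=\mathbb E[D\mid Z]$ and $\mathbb E[\mathrm{Cov}(D,Y\mid Z)]=\mathbb E[DY]-\theta_0$. Assumption 2.1 holds with all constants equal to one.

Given a design and $\gamma\in L^2(P_X)$, let $\mathcal P(\gamma)$ be the set of laws of $W$ with that design, with regression $\gamma$, and with $\mathrm{Var}(Y\mid X)\le\bar\sigma^2$ for some finite $\bar\sigma$. The efficient influence function in the nonparametric model and its variance are
$$\psi_0(W)=m(V,\gamma_0)-\theta_0+\alpha_0(X)\{Y-\gamma_0(X)\},\qquad\sigma^2=\mathbb E[\psi_0^2].$$

### 2.2 Families of Regression Functions

Hold the design fixed, and let $(\Omega,\mu)$ be a probability space. We consider families
$$\gamma_\omega=\sum_{j\ge1}\xi_j(\omega)\beta_jb_j,\qquad\omega\in\Omega. \tag{1}$$

**Assumption 2.3** (Coefficients). *(i) For every finitely supported real sequence $(c_j)$,*
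$$\int\Big(\sum_jc_j\xi_j\Big)^2d\mu\le\sum_jc_j^2.$$
*(ii) There are $C_\beta,\nu,\kappa>0$ such that, for all $p\ge1$,*
$$\beta_p^2\le C_\beta p^{\nu},\qquad\sum_{j\ge p}\beta_j^2\|b_j\|^2\le C_\beta p^{-2\kappa}.$$

Part (i) holds for centered, uncorrelated multipliers of variance at most one. Expanding in an orthonormal basis, it gives
$$\int\Big\|\sum_j\xi_jv_j\Big\|^2d\mu\le\sum_j\|v_j\|^2 \tag{2}$$
for vectors $v_j$ in any Hilbert space. Hence (1) converges in mean square, and $\kappa$ is an approximation exponent for its partial sums. The coefficients $\beta_j$ may grow, so it is harmless to rescale the dictionary by powers of $j$ to meet Assumption 2.2(i).

**Example 2.3** (Random coefficients). Independent signs $\xi_j$ generate all sign changes of a given expansion, and independent normal $\xi_j$ give a Gaussian process. With a trigonometric dictionary, part (i) also covers every centered, square-integrable stationary random field on $\mathbb T^d$, Gaussian or not.

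**Example 2.4** (Translates). Shifting a function by $u$ multiplies its Fourier coefficients by $e^{2\pi ik^\intercal u}$. These multipliers are orthonormal when $u$ is uniform. Translation preserves the range and shape of the function, so this example accommodates binary outcomes. Section 5 treats it in detail.

## 3 Ridge-Regularized and Calibrated First Steps

Split the sample into four folds whose sizes differ by at most one. Let $N$ be the largest power of two not exceeding $n/4$, so that $n<8N$. The first fold trains the regression, the second trains a pilot representer, and the third calibrates it. Each uses $N$ observations. The whole fourth fold evaluates the score, and the roles then rotate. Separate training folds follow Newey and Robins (2018).

### 3.1 The Regression Learner and Its Candidate Set

Let $b^{(p)}=(b_1,\ldots,b_p)^\intercal$. For $\mathbf t=(p,\lambda)$, use the first fold to define
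$$s_{\mathbf t,i}(x)=b^{(p)}(x)^\intercal\Big(\sum_{l\le N}b^{(p)}(X_l)b^{(p)}(X_l)^\intercal+N\lambda I\Big)^{-1}b^{(p)}(X_i).$$
The ridge estimator is $\hat\gamma_{\mathbf t}=\sum_iY_is_{\mathbf t,i}$. Its noiseless version is $S_{\mathbf t}\gamma=\sum_i\gamma(X_i)s_{\mathbf t,i}$.

Fix a sequence with $e^{\sqrt{\log N}}\le h_N\le\sqrt N/2$, and let
$$\mathbf T_N=\{(p,\lambda):\ p\text{ and }1/\lambda\text{ are powers of two in }[h_N,N/h_N]\}.$$
With the smallest $h_N$, this set eventually contains every pair $(N^{a},N^{-a'})$ with $a,a'\in(0,1)$, up to factors of two.

We take $\hat\gamma=\hat\gamma_{\hat{\mathbf t}}$, where $\hat{\mathbf t}\in\mathbf T_N$ is selected by *any* rule that does not use the evaluation fold. Cross-validation is the leading case. The next lemma uses a standard leave-one-out argument (Zhang, 2003; Mourtada and Rosasco, 2022).

**Lemma 3.1** (Ridge bounds). *Under Assumption 2.2(i), if $N\lambda\ge B$, then $|s_{\mathbf t,i}|\le1$ and, for all $\gamma\in L^2(P_X)$,*
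$$\mathbb E\|\gamma-S_{\mathbf t}\gamma\|^2\le4\min_{c\in\mathbb R^p}\big\{\|\gamma-c^\intercal b^{(p)}\|^2+\lambda|c|^2\big\},\qquad\sum_i\mathbb E\|s_{\mathbf t,i}\|^2\le\frac{4p}N.$$

### 3.2 Calibrating the Riesz Representer

Let $\tilde\alpha$ be any estimator computed from the values of $V$ in the second fold and clipped to $[-A,A]$. Cross-validated ridge Riesz regression is one choice.

Put $J=\lfloor N^{\log\log N}\rfloor$. Let $\mathcal G$ be the list of test functions
$$\tilde\alpha,\qquad b_j,\qquad b_j-S_{\mathbf t}b_j,\qquad s_{\mathbf t,i}\qquad(j\le J,\ i\le N,\ \mathbf t\in\mathbf T_N). \tag{3}$$
None of them involves an outcome. Algorithm 1 passes once through the third fold. It raises the weight of any test function on which the Riesz equation appears to fail, and moves the estimate in that direction.

> **Algorithm 1. Calibration of the Riesz Representer**
>
> **Input:** $\tilde\alpha$, $\mathcal G$, and new observations $V_1,\ldots,V_N$.
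>
> 1. Put $c_0=1/(2C_\infty+2A)$. Form the list $\mathcal E$ of functions $\phi=\pm c_0[2^{-\ell}g]_1$, for $g\in\mathcal G$ and integers $|\ell|\le N$. Set $w_0(\phi)=1/|\mathcal E|$.
> 2. For $i=1,\ldots,N$, set
> $$\alpha_i=\Big[\tilde\alpha+\sum_{\phi\in\mathcal E}w_{i-1}(\phi)\phi\Big]_A,$$
> and then, for every $\phi\in\mathcal E$,
> $$z_i(\phi)=m(V_i,\phi)-\alpha_i(X_i)\phi(X_i),\qquad w_i(\phi)=w_{i-1}(\phi)\{1+z_i(\phi)\}.$$
>
> **Output:** $\hat\alpha=N^{-1}\sum_i\alpha_i$.

The algorithm adapts known tools to the Riesz equation. Its goal is multiaccuracy (Hébert-Johnson et al., 2018), a population counterpart of approximate covariate balance (Athey et al., 2018) that is related to the plug-in property of Bickel and Ritov (2003). It borrows from defensive forecasting (Vovk et al., 2005), the multiplicative update of Cesa-Bianchi et al. (2007), and online-to-batch conversion as in Gupta et al. (2021). Geometrically scaled tests also appear in Okoroafor (2026).

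**Lemma 3.2** (Calibration). *Suppose Assumption 2.1 holds and $N\ge8$. Fix $\tilde\alpha$ with $|\tilde\alpha|\le A$ and a finite list $\mathcal G$ of functions with $\|g\|\le N^2$. Put $L=\log(N|\mathcal G|)$. Then:*

*(i) $\mathbb E\|\hat\alpha-\alpha_0\|^2\le\mathbb E\langle\hat\alpha-\alpha_0,\tilde\alpha-\alpha_0\rangle+1/N$, and hence $\mathbb E\|\hat\alpha-\alpha_0\|^2\le\|\tilde\alpha-\alpha_0\|^2+2/N$.*

*(ii) For every $g\in\mathcal G$,*
$$\mathbb E\langle\hat\alpha-\alpha_0,g\rangle^2\lesssim\frac LN\big(\|g\|^2+4^{-N}L\big).$$

Calibration thus costs at most $2/N$ in prediction risk. In return, the error is almost parametric in each tested direction, however large its norm may be.

## 4 Inference without the Product-Rate Requirement

Using the first steps trained outside the fold of observation $i$, define
$$\hat\psi_i=m(V_i,\hat\gamma)+\hat\alpha(X_i)\{Y_i-\hat\gamma(X_i)\},\qquad\hat\theta_n=\frac1n\sum_i\hat\psi_i,\qquad\hat\sigma_n^2=\frac1n\sum_i(\hat\psi_i-\hat\theta_n)^2.$$
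The regression function affects our error bound only through the quadratic form
$$Q_N(\gamma)=\sum_{\mathbf t\in\mathbf T_N}\mathbb E\Big[N\langle\hat\alpha-\alpha_0,\gamma-S_{\mathbf t}\gamma\rangle^2+\|\gamma-S_{\mathbf t}\gamma\|^2\Big].$$
Because $\hat\alpha$ and $S_{\mathbf t}$ use no outcomes, this form depends on the law of $W$ only through the design. Its square root is a seminorm, so
$$\mathcal V=\{\gamma\in L^2(P_X):Q_N(\gamma)\to0\text{ as }N\to\infty\text{ through powers of two}\}$$
is a linear subspace.

**Theorem 4.1** (Almost-everywhere inference). *Suppose Assumptions 2.1 and 2.2 hold, and let $\hat{\mathbf t}$ be any selection rule as in Section 3.1.*

*(i) If $\gamma_0\in\mathcal V$, then under every law in $\mathcal P(\gamma_0)$,*
$$\sqrt n(\hat\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi_0(W_i)+o_p(1),\qquad\hat\sigma_n\xrightarrow{p}\sigma.$$
*If also $\sigma>0$, then $\sqrt n(\hat\theta_n-\theta_0)/\hat\sigma_n\xrightarrow{L}N(0,1)$.*

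*(ii) For every family satisfying Assumption 2.3, $\gamma_\omega\in\mathcal V$ for $\mu$-almost every $\omega$. Moreover,*
$$\int Q_N(\gamma_\omega)\,d\mu\lesssim r_N\equiv(\log N)^4h_N^{-c},\qquad c=\min\Big\{\frac12,\frac{\kappa}{\nu+1}\Big\}.$$

*(iii) If in addition the $\xi_j$ are independent uniform signs or independent standard normals, there is a constant $C$ such that, for all $x>0$,*
$$\mu\{Q_N(\gamma_\omega)>C(1+x)r_N\}\le e^{-x}.$$

The coverage statement is frequentist: $\omega$ is fixed and only the sample varies. The measure $\mu$ serves only to describe how large $\mathcal V$ is. Since the theorem holds for each design, the magnitudes $\beta_j$ may depend on that design in any way. The same dictionary elements can therefore be the important ones for both nuisances. By linearity, sums of admissible families are covered as well.

**Remark 4.1** (Cross-validation). The proof controls all candidates at once, so it needs neither an oracle inequality nor refit stability. The usual guarantee also survives. If $\hat\gamma$ is consistent and $(\tilde\alpha,\hat\gamma)$ satisfies the product-rate condition, then so does $(\hat\alpha,\hat\gamma)$, by Lemma 3.2(i) and Markov's inequality.

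**Remark 4.2** (The role of calibration). In Example 2.2, let $Z$ be uniform on $\mathbb T$ and $f(z)=\sum_{l\ge1}2^{-l\kappa}\cos(2\pi2^lz)$. Let $\alpha_0$ be a small multiple of $f$, and $\gamma_0=f(\cdot+u)$. First steps confined to frequencies below $n$ leave in the bias a term proportional to
$$\sum_{2^l\ge n}2^{-2l\kappa}\cos(2\pi2^lu).$$
Its root mean square over $u$ is of order $n^{-2\kappa}$, the same as its worst-case size. Averaging alone gains nothing on this term. The list (3) lets the representer pick up such distant coefficients.

**Remark 4.3** (Computation). Our choice of $J$ adapts to every $\kappa>0$, at a cost slightly more than polynomial in $n$. If $\kappa\ge\kappa_0$ for a known $\kappa_0>0$, the same proof of Theorem 4.1 works with $J=\lceil N^{1/\kappa_0}\rceil$, and the cost is polynomial.

## 5 The Size of the Exceptional Set

### 5.1 An Upper Bound

Let $X=(D,Z)$, where $D$ takes finitely many values and $Z\in\mathbb T^d$. The case $X=Z$ is included. Use the dictionary
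$$\frac{\mathbf 1\{D=\delta\}\cos(2\pi k^\intercal Z)}{(1+|k|)^d},\qquad\frac{\mathbf 1\{D=\delta\}\sin(2\pi k^\intercal Z)}{(1+|k|)^d}, \tag{4}$$
ordered by $|k|$. We keep one frequency from each pair $\pm k$ and omit the zero functions. Assumption 2.2 then holds for every design. For a function $f$, write $\gamma_u(\delta,z)=f(\delta,z+u)$.

**Theorem 5.1** (Dimension of the exceptional translates). *Suppose Assumption 2.1 holds, $Z$ has a bounded density, and the dictionary is (4). Let $f(\delta,\cdot)\in H^s$ for every $\delta$, with $s>0$, and put $\mathcal N=\{u\in\mathbb T^d:\gamma_u\notin\mathcal V\}$.*

*If $s\le d/2$, then $\mathcal N$ has Hausdorff dimension at most $d-2s$, and hence Lebesgue measure zero. If $s>d/2$, then $\mathcal N$ is empty.*

The conclusions of Theorem 4.1(i) hold at every $u\notin\mathcal N$. The estimator does not use $s$ or $f$.

### 5.2 A Matching Lower Bound

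**Theorem 5.2** (No estimator guarantees a smaller dimension). *Consider Example 2.2 with $Z$ uniform on $\mathbb T^d$ and $D\in\{-1,1\}$. Let $0<s<d/2$ and $0<\varrho<d-2s$. For every sequence of estimators $\check\theta_n$, there are a design of this form and an $f\in H^s$ such that*
$$\big\{u:\ \sqrt n(\check\theta_n-\theta_0)\text{ is not bounded in probability under some law in }\mathcal P(\gamma_u)\big\}$$
*has Hausdorff dimension at least $\varrho$.*

For this functional, $d-2s$ is therefore exactly the smallest dimension that can be guaranteed. The lower bound applies even to estimators that know $s$ and aim only at the root-$n$ rate.

Robins et al. (2009) hide an alignment between the nuisances by matching the law of a single observation. We use that idea, but one pair $(\alpha_0,f)$ must now be difficult at many translates and at infinitely many sample sizes. At each scale, we build $f$ from many shifted copies of the field that drives $\alpha_0$, each with its own random sign. Near each shift, one of these signs moves the target and cannot be learned.

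## 6 Conclusion

Under the conditions of Section 2, cross-validated ridge DML with one calibration pass gives efficient inference at almost every member of an uncorrelated-coefficient family, for every positive approximation exponent. For translates of a Sobolev function, smoothness controls the dimension of the exceptional set, and the bound $d-2s$ is optimal for the covariance functional. We have not proved the matching lower bound for the average treatment effect. The optimal dimension when $\alpha_0$ is also smooth remains open, as does the finite-sample performance of the procedure.

## Appendix A Proofs of the Main Results

Throughout, $a=\hat\alpha-\alpha_0$, so that $|a|\le2A$.

**Proof of Lemma 3.1.** The bound $|s_{\mathbf t,i}|\le B/(N\lambda)\le1$ is immediate. Add an independent point $X_{N+1}$. Let $\mathbf B$ have rows $b^{(p)}(X_i)^\intercal$ for $i\le N+1$, and put $H=\mathbf B(\mathbf B^\intercal\mathbf B+N\lambda I)^{-1}\mathbf B^\intercal$. The Sherman–Morrison formula gives
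$$H_{ii}\le\frac B{B+N\lambda}\le\frac12,\qquad s_{\mathbf t,i}(X_{N+1})=\frac{H_{N+1,i}}{1-H_{N+1,N+1}}.$$
With $\boldsymbol\gamma=(\gamma(X_i))_{i\le N+1}$, it follows that
$$(\gamma-S_{\mathbf t}\gamma)(X_{N+1})=\frac{\{(I-H)\boldsymbol\gamma\}_{N+1}}{1-H_{N+1,N+1}}.$$
By exchangeability,
$$\mathbb E\|\gamma-S_{\mathbf t}\gamma\|^2\le\frac{4\,\mathbb E|(I-H)\boldsymbol\gamma|^2}{N+1},\qquad\sum_i\mathbb E\|s_{\mathbf t,i}\|^2\le\frac{4\,\mathbb E\operatorname{tr}(H^2)}{N+1}.$$
To finish, use $\operatorname{tr}(H^2)\le p$ and $|(I-H)\boldsymbol\gamma|^2\le|\boldsymbol\gamma-\mathbf Bc|^2+N\lambda|c|^2$ for every $c$. ■

**Proof of Lemma 3.2.** Let $\mathbb E_i$ denote expectation given $V_1,\ldots,V_{i-1}$. Since $|z_i(\phi)|\le1/2$, all weights are positive. With $C_1=2C_m+2A^2$,
$$\mathbb E_iz_i(\phi)=\langle\alpha_0-\alpha_i,\phi\rangle,\qquad\mathbb E_iz_i(\phi)^2\le C_1\|\phi\|^2.$$

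*Step 1: Total weight.* Put $\mathcal W_i=\sum_\phi w_i(\phi)$ and $F_i=\sum_\phi w_{i-1}(\phi)\phi$. Clipping is projection onto $[-A,A]$, which contains $\alpha_0(x)$. Thus $(\alpha_0-\alpha_i)(\tilde\alpha+F_i-\alpha_i)\le0$ pointwise, and
$$\begin{aligned}\mathbb E_i(\mathcal W_i-\mathcal W_{i-1})&=\langle\alpha_0-\alpha_i,F_i\rangle\le\langle\alpha_0-\alpha_i,\alpha_i-\tilde\alpha\rangle\\&=\langle\alpha_i-\alpha_0,\tilde\alpha-\alpha_0\rangle-\|\alpha_i-\alpha_0\|^2.\end{aligned}$$
Sum over $i$, and use $\mathcal W_0=1$ and convexity of the squared norm:
$$\mathbb E\mathcal W_N+N\,\mathbb E\|a\|^2\le1+N\,\mathbb E\langle a,\tilde\alpha-\alpha_0\rangle.$$
This gives the first inequality in (i). The second follows from $2\langle a,\tilde\alpha-\alpha_0\rangle\le\|a\|^2+\|\tilde\alpha-\alpha_0\|^2$. We also obtain $\mathbb E\mathcal W_N\le1+4A^2N$.

*Step 2: A single weight.* For $|z|\le1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. Hence
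$$\mathbb E_i\{1+z_i(\phi)\}^{-1}\le\exp\big\{\langle\alpha_i-\alpha_0,\phi\rangle+2C_1\|\phi\|^2\big\}.$$
Put $U_\phi=-N\langle a,\phi\rangle-2C_1N\|\phi\|^2$ and $\Lambda=e^{U_\phi}w_0(\phi)/w_N(\phi)$. Iterating the last inequality gives $\mathbb E\Lambda\le1$. Since $e^{U_\phi}\le|\mathcal E|\Lambda\mathcal W_N$, the Cauchy–Schwarz inequality gives
$$\mathbb Ee^{(U_\phi-L')/2}\le1,\qquad L'=\log\{|\mathcal E|(1+4A^2N)\}\lesssim L.$$
As $x_+^2\le8e^{x/2}$, we get $\mathbb E(U_\phi-L')_+^2\le8$. Applying this to both $\phi$ and $-\phi$,
$$\big(\mathbb E\langle a,\phi\rangle^2\big)^{1/2}\lesssim\|\phi\|^2+L/N. \tag{A.1}$$

*Step 3: Choice of scale.* Let $T=2^\ell$ with $|\ell|\le N$, and $\phi=c_0[g/T]_1$. Then $\|\phi\|\le c_0\|g\|/T$ and $|g-T\phi/c_0|\le g^2/T$. By (A.1) and $|a|\le2A$,
$$\big(\mathbb E\langle a,g\rangle^2\big)^{1/2}\lesssim\|g\|^2/T+TL/N.$$
Take the smallest admissible $T\ge\|g\|\sqrt{N/L}$. It exists because $N^{5/2}\le2^N$, and it is at most $2\|g\|\sqrt{N/L}+2^{-N}$. This proves (ii). ■

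**Proof of Theorem 4.1.** We have $|\mathbf T_N|\lesssim(\log N)^2$, and every candidate has $N\lambda\ge h_N\ge B$ for large $N$. By Lemma 3.1, the functions in (3) are bounded by $\max\{A,1,(N+1)\sqrt B\}\le N^2$. Also $L\lesssim(\log N)^2$. Apply Lemma 3.2(ii) conditionally on the first two folds, and then take expectations. For each entry $g$ of (3),
$$N\,\mathbb E\langle a,g\rangle^2\lesssim(\log N)^2\,\mathbb E\|g\|^2+4^{-N}. \tag{A.2}$$

*Proof of (i).* We first show that $\hat\alpha$ is consistent, whatever the pilot. By (A.2), $\mathbb E|\langle a,\tilde\alpha\rangle|\to0$ and $\mathbb E|\langle a,b_j\rangle|\to0$ for each $j$. Since $\|a\|\le2A$, Assumption 2.2(ii) gives $\mathbb E|\langle a,\alpha_0\rangle|\to0$. The first inequality of Lemma 3.2(i) now yields $\mathbb E\|a\|^2\to0$.

Next let $\varepsilon=Y-\gamma_0(X)$, so that
$$\hat\gamma_{\mathbf t}-\gamma_0=(S_{\mathbf t}\gamma_0-\gamma_0)+\sum_i\varepsilon_is_{\mathbf t,i}.$$
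Condition on the regressors of the first fold and on the second and third folds. Then $a$ and the $s_{\mathbf t,i}$ are fixed, while the $\varepsilon_i$ are independent and centered. By (A.2), Lemma 3.1 and $p\le N/h_N$,
$$\mathbb E\Big[N\Big\langle a,\sum_i\varepsilon_is_{\mathbf t,i}\Big\rangle^2+\Big\|\sum_i\varepsilon_is_{\mathbf t,i}\Big\|^2\Big]\le\bar\sigma^2\sum_i\mathbb E\big[N\langle a,s_{\mathbf t,i}\rangle^2+\|s_{\mathbf t,i}\|^2\big]\lesssim\frac{\bar\sigma^2(\log N)^2}{h_N}.$$
Put $e=\hat\gamma-\gamma_0$. Bounding the selected candidate by the sum over all candidates gives
$$\mathbb E\big[N\langle a,e\rangle^2+\|e\|^2\big]\lesssim Q_N(\gamma_0)+\bar\sigma^2(\log N)^4/h_N\to0. \tag{A.3}$$

On the evaluation fold,
$$\delta_i\equiv\hat\psi_i-\theta_0-\psi_0(W_i)=m(V_i,e)-\hat\alpha(X_i)e(X_i)+a(X_i)\varepsilon_i.$$
Given the training folds, these variables are independent and identically distributed. Their mean is $-\langle a,e\rangle$, and their second moment is at most $3(C_m+A^2)\|e\|^2+3\bar\sigma^2\|a\|^2$. As $n<8N$, the sum over this fold satisfies
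$$\mathbb E\Big(n^{-1/2}\sum_i\delta_i\Big)^2\lesssim\mathbb E\big[N\langle a,e\rangle^2+\|e\|^2+\bar\sigma^2\|a\|^2\big]\to0.$$
Adding the four folds proves the expansion.

The second-moment bound also gives $n^{-1}\sum_{i\le n}\delta_i^2\xrightarrow{p}0$. By the triangle inequality, $\hat\sigma_n$ differs from the sample standard deviation of $\psi_0(W_i)$ by $o_p(1)$. Since $\sigma<\infty$, the law of large numbers and the central limit theorem complete (i).

*Proof of (ii).* Define the linear map
$$\mathcal T\gamma=\big(\sqrt N\langle a,\gamma-S_{\mathbf t}\gamma\rangle,\ \gamma-S_{\mathbf t}\gamma\big)_{\mathbf t\in\mathbf T_N}.$$
It takes values in the Hilbert space of square-integrable random elements of $(\mathbb R\oplus L^2(P_X))^{\mathbf T_N}$. It is bounded by Lemma 3.1, and the squared norm of $\mathcal T\gamma$ is $Q_N(\gamma)$. Hence $\mathcal T\gamma_\omega=\sum_j\xi_j\beta_j\mathcal Tb_j$ in mean square, and (2) gives
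$$\int Q_N(\gamma_\omega)\,d\mu\le\tau_N\equiv\sum_j\beta_j^2Q_N(b_j).$$

Fix $\mathbf t=(p,\lambda)$ and write $g_j=b_j-S_{\mathbf t}b_j$. Lemma 3.1 gives $\mathbb E\|g_j\|^2\le4\|b_j\|^2$ for all $j$, and $\mathbb E\|g_j\|^2\le4\lambda\le4/h_N$ for $j\le p$. Splitting at $q=\lfloor h_N^{1/(2\nu+2)}\rfloor\le p$,
$$\sum_j\beta_j^2\,\mathbb E\|g_j\|^2\le4C_\beta\big\{q^{\nu+1}/h_N+(q+1)^{-2\kappa}\big\}\lesssim h_N^{-c}.$$
For the inner products, use (A.2) when $j\le J$, and $|\langle a,g_j\rangle|\le2A\|g_j\|$ when $j>J$:
$$\sum_j\beta_j^2N\,\mathbb E\langle a,g_j\rangle^2\lesssim(\log N)^2h_N^{-c}+J^{\nu+1}4^{-N}+NJ^{-2\kappa}.$$
The last two terms are $O(1/N)$. Summing over $\mathbf t$ gives $\tau_N\lesssim r_N$.

For $N=2^k$ we have $r_N\lesssim k^4\exp(-c\sqrt{k\log2})$, which is summable in $k$. Therefore $\sum_kQ_{2^k}(\gamma_\omega)$, taken over large $k$, is finite for almost every $\omega$. Every such $\gamma_\omega$ lies in $\mathcal V$.

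*Proof of (iii).* Apply Lemma B.1 to $v_j=\beta_j\mathcal Tb_j$, and use $\tau_N\lesssim r_N$. ■

**Proof of Theorem 5.1.** Since $Z$ has a bounded density, $u\mapsto\gamma_u$ is continuous into $L^2(P_X)$. Each $Q_N$ is continuous, so $\mathcal N$ is a Borel set.

We claim that $\mu(\mathcal N)=0$ for every probability measure $\mu$ on $\mathbb T^d$ such that, for some $0<\tau<2s$ and all finite sums,
$$\int\Big|\sum_kc_ke^{2\pi ik^\intercal u}\Big|^2d\mu(u)\lesssim\sum_k(1+|k|)^\tau|c_k|^2. \tag{A.4}$$
Write $f(\delta,z)=\sum_kF_{\delta k}\cos(2\pi k^\intercal z+\varphi_{\delta k})$. Then
$$\gamma_u(\delta,z)=\sum_kF_{\delta k}\big\{\cos(2\pi k^\intercal u+\varphi_{\delta k})\cos(2\pi k^\intercal z)-\sin(2\pi k^\intercal u+\varphi_{\delta k})\sin(2\pi k^\intercal z)\big\},$$
with convergence in $L^2(P_X)$ for every $u$. This has the form (1) with $\beta_j=KF_{\delta k}(1+|k|)^{d+\tau/2}$ and
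$$\xi_j(u)=\frac{\cos(2\pi k^\intercal u+\varphi_{\delta k})}{K(1+|k|)^{\tau/2}}\qquad\text{or}\qquad\xi_j(u)=-\frac{\sin(2\pi k^\intercal u+\varphi_{\delta k})}{K(1+|k|)^{\tau/2}}.$$
Apply (A.4) separately to each value of $\delta$ and each of the two types. There are finitely many such groups, so Assumption 2.3(i) holds for a large constant $K$.

The index $j$ is of order $(1+|k|)^d$. Thus $\beta_j$ grows at most polynomially, and
$$\sum_{j\ge p}\beta_j^2\|b_j\|^2\lesssim p^{-(2s-\tau)/d}\sum_{\delta,k}F_{\delta k}^2(1+|k|)^{2s}.$$
Assumption 2.3(ii) holds, and Theorem 4.1(ii) proves the claim.

If $s>d/2$, take $\tau\in(d,2s)$. Every point mass satisfies (A.4) by the Cauchy–Schwarz inequality, so $\mathcal N$ is empty.

If $s\le d/2$, suppose that $\dim\mathcal N>\varrho>d-2s$. Frostman's lemma states that a Borel set of dimension greater than $\varrho$ carries a probability measure giving mass $O(r^\varrho)$ to every ball of radius $r$ (Mattila, 1995, Theorem 8.8). By Lemma B.2, this measure satisfies (A.4) for $\tau\in(d-\varrho,2s)$. It gives $\mathcal N$ mass one, contradicting the claim. ■

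**Proof of Theorem 5.2.** Notation introduced in this proof is local to it.

*Step 1: Scales and a Cantor measure.* Fix $\vartheta\in(\varrho/d,1-2s/d)$. For $k\ge1$, put
$$m_k=k!,\quad M_k=3^{m_k},\quad p_k=M_k^d,\quad E_k=\big(3^{-\lceil\vartheta m_k\rceil}\mathbb Z^d\big)/\mathbb Z^d,\quad\rho_k=|E_k|^{-1/2}.$$
Let $R_k(z)=p_k^{-1}\sum_{|\ell|_\infty<M_k/2}e^{2\pi i\ell^\intercal z}$. This function is real and even, with $|R_k|\le R_k(0)=1$. It vanishes at the nonzero points of $M_k^{-1}\mathbb Z^d/\mathbb Z^d$, a group that contains $E_k$. Moreover,
$$\int R_k(z-x)R_k(z-y)\,dz=\frac{R_k(x-y)}{p_k},\qquad R_k(x)\ge\frac12\ \text{ if }|x|_\infty\le\frac{3^{-d}}{M_k}. \tag{A.5}$$
The last bound holds because every phase is at most $\pi d3^{-d}\le\pi/3$ in absolute value.

Let $\mu$ be the law of a point $u$ whose coordinates have independent ternary digits. The digits in positions $\bigcup_k(\lceil\vartheta m_k\rceil,m_k+d]$ are zero, and the others are uniform. Truncating after $\lceil\vartheta m_k\rceil$ digits gives $v_k(u)\in E_k$, and (A.5) gives $R_k(u-v_k(u))\ge1/2$.

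Because $\sum_{l<k}(m_l+d)=o(m_k)$, at least $(\vartheta-o(1))m$ of the first $m$ positions are free. Balls of radius $r$ therefore have mass $O(r^\varrho)$. It follows that every set of positive $\mu$-measure has dimension at least $\varrho$.

*Step 2: A random problem.* Let $U_k=p_k^{-1/2}\sum_l\zeta_{kl}\varphi_{kl}$. Here the $\zeta_{kl}$ are standard normal, and $(\varphi_{kl})_l$ is a real orthonormal basis of the trigonometric polynomials with frequencies $|\ell|_\infty<M_k/2$. The field $U_k$ is stationary with covariance $R_k$. Let $\varsigma_{kv}$, $v\in E_k$, be uniform signs. All these variables are independent. Define
$$F_k=\rho_k\sum_{v\in E_k}\varsigma_{kv}U_k(\cdot-v),\qquad U=\sum_ka_kU_k,\qquad f=\sum_kg_kF_k,$$
where $a_k=2^{-k}$ and $g_k=2^{-k}M_k^{-s}$. Put $\Delta_k=a_kg_k\rho_k$.

Each $F_k(z)$ has variance one. Hence $\mathbb E\|U\|^2\le1$, $\mathbb E\|f\|^2\le1$, and $\mathbb E\|f\|_{H^s}\lesssim\sum_kg_kM_k^s<\infty$. In particular, $f\in H^s$ almost surely.

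Given this draw and $u$, let $P_u$ be the law of $(Y,D,Z)$ with
$$D^*=U(Z)+\eta,\qquad D=\operatorname{sign}(D^*),\qquad Y=f(Z+u)+\varepsilon.$$
The pair $(\eta,\varepsilon)$ is independent of $Z$ and centered normal, with unit variances and correlation
$$\chi(u)=-\sum_k\Delta_k\,\varsigma_{k,v_k(u)}R_k(u-v_k(u)),\qquad|\chi(u)|\le1/3.$$
The design does not depend on $u$, and $P_u\in\mathcal P(\gamma_u)$. Let $\Psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function. Then $\alpha_0=\Psi(U)$, and the target is
$$\theta(u)=\int\Psi(U(z))f(z+u)\,dz.$$

We examine the sample sizes $n_k=\lfloor\sqrt{p_k}/(k\Delta_k)\rfloor\to\infty$. The product $\sqrt{p_k}\Delta_k$ is of order $4^{-k}M_k^{(d-2s-\vartheta d)/2}$, which grows faster than any power of $k$. Consequently
$$\sqrt{p_k}\,\Delta_k\to\infty,\qquad\sqrt{n_k}\,\Delta_k/k\to\infty. \tag{A.6}$$

In Steps 3 and 4, fix a point $u$ of the form in Step 1 and an index $k$. Write $v=v_k(u)$ and $\varsigma=\varsigma_{kv}$. Let $\mathcal F$ be generated by all signs except $\varsigma$ and all fields except $U_k$.

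*Step 3: The sign $\varsigma$ cannot be learned.* Given $\mathcal F$, $\varsigma$ and $Z_1,\ldots,Z_{n_k}$, the vector $(D_i^*,Y_i)_{i\le n_k}$ is Gaussian. Its mean does not depend on $\varsigma$, and its covariance satisfies $\Sigma_\varsigma\succeq\frac23I$.

The covariances among the $D_i^*$ do not depend on $\varsigma$. The coefficient of $\varsigma$ in $\mathrm{Cov}(D_i^*,Y_j)$ is
$$\Delta_kR_k(Z_j-Z_i+u-v)\,\mathbf 1\{i\ne j\},$$
since $\chi(u)$ cancels the term with $i=j$. The coefficient of $\varsigma$ in $\mathrm{Cov}(Y_i,Y_j)$ is
$$g_k^2\rho_k^2\sum_{v'\ne v}\varsigma_{kv'}\big\{R_k(Z_i-Z_j-v+v')+R_k(Z_i-Z_j+v-v')\big\},$$
which also vanishes when $i=j$.

By (A.5), translates of $R_k$ by distinct points of $E_k$ are orthogonal, with squared norm $1/p_k$. Averaging over the $Z_i$, the two coefficients have mean squares at most $\Delta_k^2/p_k$ and $4g_k^4\rho_k^2/p_k\le4\Delta_k^2/p_k$. In Frobenius norm, therefore,
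$$\mathbb E\|\Sigma_+-\Sigma_-\|_{\mathrm F}^2\lesssim n_k^2\Delta_k^2/p_k\le k^{-2}.$$
The two Kullback–Leibler divergences between these Gaussian laws sum to
$$\tfrac12\operatorname{tr}\big\{\Sigma_+^{-1}(\Sigma_+-\Sigma_-)\Sigma_-^{-1}(\Sigma_+-\Sigma_-)\big\}\le\tfrac98\|\Sigma_+-\Sigma_-\|_{\mathrm F}^2.$$
The data are a function of $(D_i^*,Y_i,Z_i)_i$. By Pinsker's inequality, any guess of $\varsigma$ based on the data and $\mathcal F$ is wrong with probability at least $1/2-O(1/k)$.

*Step 4: The sign $\varsigma$ moves the target.* Put $U^\circ=U-a_kU_k$. Given the signs, the covariance of $U_k(z)$ and $F_k(z+u)$ is $\rho_k\sum_{v'}\varsigma_{kv'}R_k(u-v')$. Gaussian integration by parts gives
$$\mathbb E[\theta(u)\mid\mathcal F,\varsigma]=\theta^\circ+\varsigma\Delta_kK_k,\qquad K_k=R_k(u-v)\int\mathbb E_\zeta\Psi'(U^\circ(z)+a_k\zeta)\,dz,$$
where $\theta^\circ$ is $\mathcal F$-measurable and $\zeta$ is standard normal. By Jensen's inequality,
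$$K_k\ge(2\pi)^{-1/2}\exp\{-(\|U^\circ\|^2+1)/2\}.$$
Since $\mathbb E\|U^\circ\|^2\le1$, we have $1/K_k=O_p(1)$.

To bound the fluctuation of $\theta(u)$, note that $\partial\theta(u)/\partial\zeta_{kl}=p_k^{-1/2}\langle\varphi_{kl},G\rangle$, where
$$G(z)=a_k\Psi'(U(z))f(z+u)+g_k\rho_k\sum_{v'}\varsigma_{kv'}\Psi(U(z-u+v')).$$
The signs are independent of $U$, and $|\Psi|,|\Psi'|\le1$. Hence $\mathbb E\|G\|^2\le4$. The Gaussian Poincaré inequality and Bessel's inequality give $\mathbb E\,\mathrm{Var}(\theta(u)\mid\mathcal F,\varsigma)\le4/p_k$. By (A.6),
$$\theta(u)=\theta^\circ+\varsigma\Delta_kK_k+o_p(\Delta_k). \tag{A.7}$$

*Step 5: Conclusion.* Guess $\varsigma$ by the sign of $\check\theta_{n_k}-\theta^\circ$. When this guess is wrong, (A.7) gives $|\check\theta_{n_k}-\theta(u)|\ge\Delta_k\{K_k-o_p(1)\}$. This lower bound exceeds $\Delta_k/k$ with probability tending to one. Put
$$\pi_k(u)=P_u\big\{|\check\theta_{n_k}-\theta(u)|\ge\Delta_k/k\big\},$$
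which is a function of the draw in Step 2. Step 3 shows that $\liminf_k\mathbb E\pi_k(u)\ge1/2$ for $\mu$-almost every $u$. By the reverse Fatou lemma and Tonelli's theorem,
$$\mathbb E\int\limsup_k\pi_k(u)\,d\mu(u)\ge\frac12.$$
Some draw with $f\in H^s$ therefore has $\limsup_k\pi_k(u)>0$ on a set of positive $\mu$-measure. By (A.6), $\sqrt n\{\check\theta_n-\theta(u)\}$ is not bounded in probability under $P_u$ for any $u$ in that set. By Step 1, the set has dimension at least $\varrho$. ■

## Appendix B Supporting Results

Both lemmas are standard. We include their short proofs.

**Lemma B.1** (Tail of a random series). *Let the $\xi_j$ be independent uniform signs or independent standard normals. Let $v_j$ be vectors in a Hilbert space with $\tau=\sum_j\|v_j\|^2<\infty$. Then, for $x>0$,*
$$P\Big\{\Big\|\sum_j\xi_jv_j\Big\|^2>4\tau(1+x)\Big\}\le e^{-x}.$$

**Proof of Lemma B.1.** Assume $\tau>0$. Consider a partial sum $S$, and let $G$ be an independent standard Gaussian vector in the span of its terms. Since $\mathbb Ee^{t\xi_j}\le e^{t^2/2}$,
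$$\mathbb Ee^{\|S\|^2/(4\tau)}=\mathbb Ee^{\langle G,S\rangle/\sqrt{2\tau}}\le\mathbb E\exp\Big\{\frac1{4\tau}\sum_j\langle G,v_j\rangle^2\Big\}\le\sqrt2.$$
The last step uses Jensen's inequality with weights $\|v_j\|^2/\tau$, and $\mathbb Ee^{\zeta^2/4}=\sqrt2$ for standard normal $\zeta$. Fatou's lemma extends the bound to the full series, and Markov's inequality finishes the proof. ■

**Lemma B.2** (Trace inequality). *Let $0<\varrho\le d$. If a probability measure $\mu$ on $\mathbb T^d$ gives mass $O(r^\varrho)$ to every ball of radius $r$, then (A.4) holds for every $\tau>d-\varrho$.*

**Proof of Lemma B.2.** Take a Schwartz function $\phi$ on $\mathbb R^d$ whose Fourier transform equals one on the unit ball. For $R\ge1$, let $\phi_R$ be the periodization of $R^d\phi(R\,\cdot)$. Then $|\phi_R(x)|\lesssim R^d(1+R|x|)^{-d-1}$, with $|x|$ the distance to zero on the torus. Summing over dyadic annuli gives, uniformly in $y$,
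$$\int|\phi_R(u-y)|\,d\mu(u)\lesssim\sum_{l\ge0}R^d2^{-l(d+1)}(2^l/R)^\varrho\lesssim R^{d-\varrho}.$$
If $F$ has frequencies in $|k|\le R$, then $F=F*\phi_R$, and so $|F|^2\lesssim|F|^2*|\phi_R|$. Thus
$$\int|F|^2d\mu\lesssim R^{d-\varrho}\int|F|^2dz.$$
Split a general trigonometric polynomial into blocks $F_l$ with $2^l\le1+|k|<2^{l+1}$. By the triangle and Cauchy–Schwarz inequalities,
$$\|F\|_{L^2(\mu)}\lesssim\sum_l2^{l(d-\varrho)/2}\|F_l\|_{L^2(dz)}\lesssim\Big(\sum_l2^{l\tau}\|F_l\|_{L^2(dz)}^2\Big)^{1/2}.$$
Parseval's identity gives (A.4). ■
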